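# ROSA with Weight Decay: Coordinate Descent for the Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Subspace Adaptation (ROSA) fine-tunes a weight matrix by repeatedly moving $R$ of its $n$ singular components into a low-rank adapter, training the adapter, and merging it back. Weight decay therefore acts on a different piece of the model in every round. We ask whether the whole procedure minimizes anything. When adapters are trained well, it minimizes the loss plus the nuclear norm of the *entire* weight matrix, and it does so at the speed of randomized block coordinate descent. For strongly convex losses with condition number $\kappa$ and any $R\le n/2$, the worst-case number of rounds is $\Theta\big(\frac nR\kappa\log\frac1\varepsilon\big)$. No assumption on the rank, the spectrum or the starting point is needed. The proof rests on a matrix splitting inequality with optimal constant $1+\sqrt2$. When adapters are trained only briefly, the same weight decay produces the penalty $\log\det(I+W^\top W)$ instead. We also compute the exact rate at which fully trained adapters erase the pre-trained response to unseen inputs, and analyze a variant that preserves it.

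## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2022) saves memory by freezing a pre-trained matrix $W_0$ and training a correction $AB$ of rank at most $R$. Weight decay has a simple meaning there. Penalizing $A$ and $B$ amounts to penalizing the nuclear norm of the correction, which pulls the model toward $W_0$.

ROSA (Hameed et al., 2024) lifts the rank restriction. Each round extracts $R$ random singular components of the current matrix, trains them as an adapter, and merges the result. Its authors use weight decay in their language experiments. Their convergence theorem, however, concerns least squares with neither a penalty nor the extraction step. With both present, each round penalizes a different part of the model, in a basis that earlier rounds have moved. It is not clear that the rounds share an objective.

In this work we identify that objective and determine how fast ROSA minimizes it. The starting observation is that the nuclear norm is additive when singular components are extracted and subadditive when an adapter is merged. This gives descent. A rate is harder to obtain, because singular components do not depend continuously on the matrix. We show that they can nevertheless be treated as coordinates, at the cost of a factor $1+\sqrt2$.

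Our contributions are:

- A sharp inequality that splits any matrix into rank-one pieces matched to the singular components of another (Theorem 1).
- Global convergence rates for ROSA on the nuclear-norm regularized loss at every adapter rank, with a matching lower bound (Theorems 2 and 3).
- A proof that short rounds lead to a log-determinant penalty, so that the factorization frequency changes the solution (Theorem 4).
- An exact forgetting law, and a variant that avoids forgetting and has a dimension-free guarantee (Proposition 2 and Theorem 5).

## 2 Related Work

**Merged adapters:** ReLoRA (Lialin et al., 2023) and Chain of LoRA (Xia et al., 2024) restart from a zero adapter after each merge. Malinovsky et al. (2024), Sokolov et al. (2025) and Lou et al. (2025) prove convergence of related schemes for the loss itself. We know of no analysis of a penalty on adapters that are repeatedly extracted from the weights.

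**Weight decay on factors:** Its equivalence with a nuclear-norm penalty on the product is classical (Srebro et al., 2004; Recht et al., 2010) and has been applied to LoRA (Jang et al., 2024). Log-determinant penalties are established rank surrogates (Fazel et al., 2003).

**Linear rates from low-rank updates:** The closest guarantees concern the nuclear-norm ball or the spectrahedron.

- Allen-Zhu et al. (2017) need updates whose rank is at least that of the solution.
- Garber (2025) and Qi et al. (2026) need strict complementarity and a burn-in phase.
- Garber (2026) obtains a global rate from rank-one computations when all minimizers have the same rank. His rate degrades with the smallest nonzero eigenvalue of the minimizers and with the size of the gradient.

Theorem 2 treats the penalized problem and has none of these requirements or dependencies. It does depend on $n$ and use an SVD of the iterate, so it does not formally contain those results. Theorem 5 removes the dependence on $n$.

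**Sources of technique:** Garber (2016) introduced the idea of replacing a random rank-one component and analyzing the step through a matched decomposition of the optimum. His decomposition has a remainder and rank-dependent errors, and it yields sublinear rates. Ours is exact and has a universal constant. We construct it by Procrustes alignment of balanced factors, a tool from Tu et al. (2016), Bhojanapalli et al. (2016) and Ge et al. (2017), whose estimates could also be adapted to give a larger constant. The passage from the decomposition to rates follows the analysis of coordinate descent (Nesterov, 2012; Richtárik & Takáč, 2014; 2016).

## 3 Method

Section 3.1 specifies the procedure and Section 3.2 states the main results.

### 3.1 ROSA with weight decay

Let $W\in\mathbb R^{M\times N}$, and put
$$n=\min(M,N),\qquad p=R/n,\qquad c=1+\sqrt2,$$
where $1\le R\le n$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_*$ for the nuclear norm. Throughout, the loss $f$ is bounded below and has an $L$-Lipschitz gradient, and $\lambda>0$.

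> **Algorithm 1: one round, from $W=W_t$ to $W_{t+1}$**
>
> 1. Compute an SVD $W=\sum_{i=1}^n C_i$, where $C_i=\sigma_iu_iv_i^\top$. Zero singular values are included.
> 2. Draw a uniformly random $S\subseteq\{1,\dots,n\}$ of size $R$. Put $C_S=\sum_{i\in S}C_i$ and $W_{\rm fixed}=W-C_S$.
> 3. Initialize $A=U_S\Sigma_S$ and $B=V_S^\top$, and train them on
> $$h_S(A,B)=f(W_{\rm fixed}+AB)+\tfrac\lambda2\big(\|A\|^2+\|B\|^2\big).$$
> 4. Set $W_{t+1}=W_{\rm fixed}+AB$.

Ties may be broken by any measurable rule, provided that the SVD is fixed before $S$ is drawn. We use the classical identity
$$\min_{AB=Z}\tfrac12\big(\|A\|^2+\|B\|^2\big)=\|Z\|_*\qquad(\operatorname{rank}Z\le R), \tag{1}$$
in which $A$ has $R$ columns.

A round is **exact** if step 3 returns a global minimizer of $h_S$. This is the idealization made by Hameed et al. Our upper bounds need less. Define
$$m_S(Z)=f(W)+\langle\nabla f(W),Z-C_S\rangle+\tfrac L2\|Z-C_S\|^2+\lambda\|Z\|_* .$$
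A round is **long** if its output satisfies
$$h_S(A,B)\le\min_{\operatorname{rank}Z\le R}m_S(Z). \tag{2}$$

By smoothness and (1), exact rounds are long. Condition (2) can also be met with one gradient evaluation, even for nonconvex $f$. Take the $R$ leading singular components of $C_S-\nabla f(W)/L$, replace each singular value $s$ by $(s-\lambda/L)_+$, and factor the result optimally as in (1).

At the other extreme, a **short** round consists of $K_t$ gradient descent steps of size $\eta_t$ on $h_S$, with small total length $\tau_t=K_t\eta_t$.

### 3.2 Theoretical Analysis

Define
$$F(W)=f(W)+\lambda\|W\|_*,\qquad \operatorname{gap}(W)=F(W)-\min F .$$

**Proposition 1.** *A long round satisfies*
$$F(W_{t+1})-F(W_t)\le m_S(Z)-m_S(C_S)$$
*for every $Z$ of rank at most $R$. In particular, $F(W_{t+1})\le F(W_t)$.*

*Proof.* The triangle inequality, (1) and (2) give
$$F(W_{t+1})\le h_S(A,B)+\lambda\|W_{\rm fixed}\|_*\le m_S(Z)+\lambda\|W_{\rm fixed}\|_* .$$
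Since $\|W_t\|_*=\|C_S\|_*+\|W_{\rm fixed}\|_*$, we also have $F(W_t)=m_S(C_S)+\lambda\|W_{\rm fixed}\|_*$. Subtract. The last claim is the case $Z=C_S$. ∎

To measure progress toward a target $Z$, we want to assign a rank-one piece of $Z$ to each $C_i$. The two obvious choices fail. The singular components of $Z$ can be far from the $C_i$ even when $Z$ is close to $W$. The pieces $Zv_iv_i^\top$ are close to the $C_i$, but their nuclear norms can add up to more than $\|Z\|_*$. The next theorem avoids both defects.

**Theorem 1 (matched splitting).** *Let $W=\sum_{i=1}^kC_i$ with $C_i=\sigma_iu_iv_i^\top$, where $\sigma_i\ge0$ and the families $(u_i)$ and $(v_i)$ are orthonormal. For every $Z$ of rank at most $k$, there are matrices $Z_1,\dots,Z_k$ of rank at most one such that*
$$\sum_iZ_i=Z,\qquad\sum_i\|Z_i\|_*=\|Z\|_*,\qquad\sum_i\|Z_i-C_i\|^2\le(1+\sqrt2)\,\|Z-W\|^2 .$$
*No smaller constant is valid for all $k,M,N$.*

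*Proof.* See Appendix A.1.

This lets us compare a round with a full proximal gradient step. Let
$$Q_W(Z)=f(W)+\langle\nabla f(W),Z-W\rangle+\tfrac{cL}2\|Z-W\|^2+\lambda\|Z\|_* .$$
The gradient mapping $\mathcal G(W)=cL\,(W-\arg\min Q_W)$ is continuous and vanishes exactly at the stationary points of $F$.

**Theorem 2 (long rounds).** *For every $W_0$ and every $R$, long rounds satisfy*
$$\mathbb E\big[F(W_{t+1})\mid\text{past}\big]\le(1-p)F(W_t)+p\min_ZQ_{W_t}(Z). \tag{3}$$
*Let $d(W)$ be the distance from $W$ to the minimizers of $F$, and let $\mathcal L=\{W:F(W)\le F(W_0)\}$. Then:*

*(a) For any $f$, we have $\sum_{t\ge0}\mathbb E\|\mathcal G(W_t)\|^2\le 2cL\operatorname{gap}(W_0)/p$. Almost surely, every limit point of $(W_t)$ is stationary for $F$.*

*(b) If $f$ is convex and $D=\max_{\mathcal L}d$, then*
$$\mathbb E\operatorname{gap}(W_t)\le\frac{2\max\{\operatorname{gap}(W_0),\,cLD^2\}}{pt+2}.$$

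*(c) If $f$ is convex and $\operatorname{gap}\ge\frac\alpha2d^2$ on $\mathcal L$ for some $0<\alpha\le L$, then*
$$\mathbb E\operatorname{gap}(W_t)\le\Big(1-\frac{p\alpha}{4cL}\Big)^t\operatorname{gap}(W_0).$$

*(d) If $f$ is $\mu$-strongly convex and $\kappa=L/\mu$, then*
$$\mathbb E\operatorname{gap}(W_t)\le\Big(1-\frac{R}{(1+\sqrt2)\,n\kappa}\Big)^t\operatorname{gap}(W_0).$$

*Proof.* See Appendix A.2.

**Theorem 3 (lower bound).** *For all $R<n$, $\lambda>0$ and $0<\mu\le L$, there are a $\mu$-strongly convex quadratic $f$ on $\mathbb R^{n\times n}$ with $L$-Lipschitz gradient and a non-optimal $W_0$ for which exact rounds satisfy*
$$\mathbb E\operatorname{gap}(W_t)\ge\exp\Big(-\frac{2Rt}{(n-R)\kappa}\Big)\operatorname{gap}(W_0)\qquad\text{for all }t .$$

*Proof.* See Appendix A.3.

We draw three conclusions. First, the worst-case number of rounds needed to shrink the expected gap by a factor $\varepsilon$ lies between
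$$\frac{n-R}{2R}\,\kappa\log\frac1\varepsilon\qquad\text{and}\qquad\Big\lceil\frac{(1+\sqrt2)\,n}{R}\,\kappa\log\frac1\varepsilon\Big\rceil .$$
Second, rank-one adapters suffice to solve the convex problem, whatever the rank of its solution. Third, $W_0$ does not appear in $F$. Weight decay pulls LoRA toward the pre-trained model, but it pulls ROSA toward zero.

Short rounds behave differently, because the factors $U_S\Sigma_S$ and $V_S^\top$ are unbalanced and have no time to approach the minimum in (1). Define
$$\Phi(W)=f(W)+\lambda\log\det(I+W^\top W).$$

**Theorem 4 (short rounds).** *Let $N\le M$. There is a $\delta>0$, depending on $f,\lambda,R$ and $W_0$, with the following property. For every deterministic schedule with $\sum_t\tau_t^2\le\delta$, the iterates are bounded and*
$$\sum_t\tau_t\,\mathbb E\|\nabla\Phi(W_t)\|^2\le\frac{\Phi(W_0)-\min\Phi+1}{p}.$$
*If also $\sum_t\tau_t=\infty$, then $\nabla\Phi(W_t)\to0$ almost surely.*

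*Proof.* See Appendix A.4.

## 4 Consequences

### 4.1 A solvable example

Take $f(W)=\frac12\|W-Y\|^2$, with $N\le M$ and $0<\lambda<4$. By Theorem 2, long rounds converge to the matrix obtained by replacing each singular value $y$ of $Y$ by $(y-\lambda)_+$.

For short rounds, put $\psi(\sigma)=\sigma+2\lambda\sigma/(1+\sigma^2)$. Then $\psi(0)=0$ and $\psi'\ge1-\lambda/4>0$. A matrix $U\Sigma V^\top$ is stationary for $\Phi$ exactly when $Y=U\psi(\Sigma)V^\top$. The stationary point is therefore unique, and it is obtained by replacing each $y$ by $\psi^{-1}(y)$. Under both conditions of Theorem 4 on the schedule, the iterates converge to it almost surely.

Thus long rounds delete every singular value below $\lambda$, while short rounds with the same weight decay preserve the rank of $Y$.

### 4.2 What happens to the pre-trained weights?

Suppose that the loss depends on $W$ only through $WX$, where the columns of $X$ are the training inputs to the layer. Let $\Pi$ be the orthogonal projection onto their span. Call $x$ *unseen* if $\Pi x=0$.

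**Proposition 2 (forgetting law).** *For any such loss, any $\lambda>0$ and any unseen $x$, exact rounds satisfy*
$$\mathbb E\|W_tx\|^2=(1-R/n)^t\,\|W_0x\|^2 .$$

*Proof.* Replacing $B$ by $B\Pi$ leaves the loss unchanged, and it strictly lowers the penalty unless $B=B\Pi$. Every minimizer of $h_S$ therefore has $Bx=0$. Hence
$$\|W_{t+1}x\|^2=\|W_{\rm fixed}x\|^2=\sum_{i\notin S}\sigma_i^2\langle v_i,x\rangle^2 .$$
Each index lies outside $S$ with probability $1-p$. ∎

The rate does not depend on $\lambda$. For LoRA and ReLoRA, the same argument gives $W_tx=W_0x$. With $n=768$ and $R=8$, the half-life is about 66 rounds, so the effect would be small over the roughly five rounds of the original GLUE experiments.

For least squares, the setting of the original convergence theorem, we obtain a linear rate for every design, including underdetermined ones.

**Corollary 1.** *Let $f(W)=\frac12\|WX-Y\|^2$, with $X\ne0$ and $F(W_0)>0$. Let $L$ and $\mu_X$ be the largest and smallest nonzero eigenvalues of $XX^\top$. Then $F$ has a unique minimizer, which vanishes on unseen inputs, and Theorem 2(c) holds with $\alpha=\min\{\mu_X,\lambda^2/F(W_0)\}$.*

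*Proof.* See Appendix A.5.

### 4.3 Is the SVD necessary?

If every round starts from a zero adapter, as in ReLoRA, the penalty acts as a stopping threshold. For convex $f$, the zero adapter is optimal at every $W$ with $\|\nabla f(W)\|_{\rm op}\le\lambda$.

One could instead extract $WP$ for some orthogonal projection $P$ of rank $R$, such as a uniformly random one. The next result shows that a full-rank optimum can then stay fixed only if $P$ projects onto a span of singular vectors.

**Proposition 3.** *Let $W$ have full column rank and be stationary for $F$. Put $W_{\rm fixed}=W(I-P)$. If the adapter objective has a critical point with $AB=WP$, then $P$ commutes with $W^\top W$.*

*Proof.* Write $W=U\Sigma V^\top$. The nuclear norm is differentiable at $W$, so $\nabla f(W)=-\lambda UV^\top$. Criticality in $A$ gives $A=UV^\top B^\top$. Multiplying $WP=AB$ on the left by $VU^\top$ gives $V\Sigma V^\top P=B^\top B$. This product of symmetric matrices is symmetric, so $P$ commutes with $V\Sigma V^\top$ and hence with its square. ∎

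### 4.4 Anchoring at the pre-trained model

To keep the pre-trained weights, run Algorithm 1 on $\Delta=W-W_0$, starting from $\Delta_0=0$. Theorem 2 then applies to
$$\tilde F(\Delta)=f(W_0+\Delta)+\lambda\|\Delta\|_* ,$$
which is LoRA's regularized objective without the rank constraint. By Proposition 2 applied to $\Delta$, exact rounds leave the response to unseen inputs unchanged.

Because $\Delta$ starts at rank zero, we can also sample from fewer components. Let $r\ge R$ be an integer upper bound on the rank of the minimizer of $\tilde F$. In round $t$, draw $S$ from the leading $k_t=\min\{n,\operatorname{rank}\Delta_t+r\}$ components.

**Theorem 5.** *Let $f$ be $\mu$-strongly convex, let $0<\varepsilon<1$, and put $s=c\kappa\log(1/\varepsilon)$. Run this variant with long rounds until the first $T$ for which $\sum_{t<T}R/k_t\ge s$. Then the expected gap of $\tilde F$ is at most $\varepsilon$ times its initial value, and*
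$$\mathbb E\,T\le\frac rR(s+1)(s+2),\qquad\mathbb E\max_{t\le T}\operatorname{rank}\Delta_t\le r(s+1).$$

*Proof.* See Appendix A.6.

Neither bound involves the dimensions or the magnitudes of any singular values.

### 4.5 Limitations

We model weight decay as a quadratic penalty. This agrees with decoupled weight decay for gradient descent, but not for AdamW, which the original experiments use. We do not prove that plain gradient descent on the factors achieves (2), although the truncated SVD step of Section 3.1 does. Theorem 4 requires $N\le M$, which covers square attention matrices. Our example showing that $1+\sqrt2$ is optimal has $k<n$. For $k=n$, we show only that the best dimension-free constant lies in $[2,1+\sqrt2]$. We report no experiments.

### 4.6 Conclusion & Future Work

Weight decay on ROSA's changing adapters adds up to a single penalty on the whole matrix. Long rounds give the nuclear norm, with the round complexity of block coordinate descent, and short rounds give a log-determinant. Rounds of intermediate length and adaptive optimizers remain to be understood.

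## Appendix A: Theorem Proofs

### A.1 Proof of Theorem 1

**Construction.** Write $W=P_0Q_0^\top$ with $P_0=U\Sigma^{1/2}$ and $Q_0=V\Sigma^{1/2}$, where $\Sigma$ is $k\times k$. An SVD of $Z$ likewise gives $Z=PQ^\top$, with $k$ columns in each factor and
$$P^\top P=Q^\top Q=:\Theta,\qquad\operatorname{tr}\Theta=\|Z\|_*,\qquad\|\Theta\|=\|Z\| .$$
These relations survive multiplying $P$ and $Q$ on the right by a common orthogonal matrix. By the polar decomposition, we can choose that matrix so that
$$H=\tfrac12(P_0^\top P+Q_0^\top Q)$$
is symmetric and positive semidefinite. Put $J=\frac12(P_0^\top P-Q_0^\top Q)$.

Let $Z_i=(Pe_i)(Qe_i)^\top$. These matrices sum to $Z$, and $\|Z_i\|_*=\|Z_i\|=\Theta_{ii}$. This gives the first two properties.

**The inequality.** Since $P_0^\top P=H+J$ and $Q_0^\top Q=H-J$,
$$\langle W,Z\rangle=\|H\|^2-\|J\|^2,\qquad\langle C_i,Z_i\rangle=H_{ii}^2-J_{ii}^2 .$$
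Therefore
$$\|Z-W\|^2=\|\Sigma\|^2+\|\Theta\|^2-2\|H\|^2+2\|J\|^2, \tag{4}$$
$$\sum_i\|Z_i-C_i\|^2-\|Z-W\|^2=\sum_{i\ne j}\big(2H_{ij}^2-\Theta_{ij}^2-2J_{ij}^2\big). \tag{5}$$

Next, observe that
$$\Sigma+\Theta-2H=\tfrac12\big[(P-P_0)^\top(P-P_0)+(Q-Q_0)^\top(Q-Q_0)\big]\succeq0 .$$
Expanding the squares gives the identity
$$\|\Sigma\|^2+\|\Theta\|^2-2\|H\|^2=\|H-\Sigma\|^2+\|\Theta-H\|^2+2\langle H,\Sigma+\Theta-2H\rangle .$$
The last term is nonnegative, since both of its arguments are positive semidefinite. Because $\Sigma$ is diagonal, (4) now implies
$$\|Z-W\|^2\ge\sum_{i\ne j}\big(H_{ij}^2+(\Theta_{ij}-H_{ij})^2\big). \tag{6}$$

Finally, for all real $x$ and $y$,
$$\sqrt2\,\big(x^2+(y-x)^2\big)-(2x^2-y^2)=(1+\sqrt2)\big(y-(2-\sqrt2)x\big)^2\ge0 .$$
Apply this with $x=H_{ij}$ and $y=\Theta_{ij}$. By (6), the right side of (5) is at most $\sqrt2\,\|Z-W\|^2$, as required.

**Optimality.** Let $\Omega=I_k-\mathbf 1\mathbf 1^\top/k$ and $a\ge0$. In dimension $k+1$, take
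$$W=I_k\oplus0,\qquad C_i=e_ie_i^\top,\qquad Z=\Omega\oplus a .$$
Then $\operatorname{rank}Z\le k$ and $\|Z-W\|^2=1+a^2$.

Any splitting with the first two properties satisfies $\sum\|Z_i\|_*=\sum\operatorname{tr}Z_i$. This forces $\|Z_i\|_*=\operatorname{tr}Z_i$ for each $i$, so $Z_i=y_iy_i^\top$ for some vector $y_i$.

Let $x_i$ consist of the first $k$ coordinates of $y_i$. From $\sum x_ix_i^\top=\Omega$ we get $x_i=\Omega x_i$ and $\sum\|x_i\|^2=k-1$. Cauchy–Schwarz gives
$$\sum_i\langle C_i,Z_i\rangle=\sum_i\langle\Omega e_i,x_i\rangle^2\le\frac{(k-1)^2}k,\qquad\sum_i\|Z_i\|^2\ge\frac{(k-1+a)^2}k .$$
Hence
$$\sum_i\|Z_i-C_i\|^2\ge2-\frac1k+\frac{2a(k-1)+a^2}k\;\longrightarrow\;2+2a\qquad(k\to\infty).$$
At $a=\sqrt2-1$, the ratio $(2+2a)/(1+a^2)$ equals $1+\sqrt2$. Taking $a=0$ and deleting the last coordinate gives the lower bound $2-1/n$ for $k=n$. ∎

### A.2 Proof of Theorem 2

For use in Theorem 5, we allow $S$ to be drawn from the leading $k$ components, where $k\ge\max\{R,\operatorname{rank}W\}$. Condition on the past and write $W=W_t$.

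Fix $Z$ of rank at most $k$, split it by Theorem 1, and put $D_i=Z_i-C_i$. Proposition 1, applied to $\sum_{i\in S}Z_i$, and the triangle inequality give
$$F(W_{t+1})-F(W)\le\sum_{i\in S}\Big(\langle\nabla f(W),D_i\rangle+\lambda\|Z_i\|_*-\lambda\sigma_i\Big)+\frac L2\Big\|\sum_{i\in S}D_i\Big\|^2 .$$
The first sum has expectation
$$\frac Rk\Big(\langle\nabla f(W),Z-W\rangle+\lambda\|Z\|_*-\lambda\|W\|_*\Big).$$
Put $\beta=(R-1)/(k-1)$, with $\beta=1$ if $k=1$. Two distinct indices both lie in $S$ with probability $\beta R/k$. Thus
$$\mathbb E\Big\|\sum_{i\in S}D_i\Big\|^2=\frac Rk\Big[(1-\beta)\sum_i\|D_i\|^2+\beta\|Z-W\|^2\Big]\le\frac{cR}k\|Z-W\|^2 .$$
Combining these estimates,
$$\mathbb E\,F(W_{t+1})\le\Big(1-\frac Rk\Big)F(W)+\frac Rk\,Q_W(Z)\qquad(\operatorname{rank}Z\le k). \tag{7}$$
When $k=n$, every $Z$ is allowed. This proves (3).

**Part (a).** The function $Q_W$ is $cL$-strongly convex and $Q_W(W)=F(W)$. Hence $F(W)-\min Q_W\ge\|\mathcal G(W)\|^2/(2cL)$. Insert this into (3), take expectations and sum over $t$ to obtain the bound. It implies that $\mathcal G(W_t)\to0$ almost surely, and continuity of $\mathcal G$ gives the claim about limit points.

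**A bound for convex losses.** Let $f$ be $\mu$-strongly convex, allowing $\mu=0$. Let $W^*$ be a minimizer of $F$ nearest to $W$, and put $Z=(1-\theta)W+\theta W^*$ with $\theta\in[0,1]$. Writing $d=d(W)$, we have
$$Q_W(Z)\le F(Z)+\tfrac{cL-\mu}2\theta^2d^2,\qquad\operatorname{gap}(Z)\le(1-\theta)\operatorname{gap}(W)-\tfrac\mu2\theta(1-\theta)d^2 .$$
Then (7) with $k=n$ gives
$$\mathbb E\operatorname{gap}(W_{t+1})\le(1-p\theta)\operatorname{gap}(W)+\tfrac12p\,\theta\,(cL\theta-\mu)\,d^2 . \tag{8}$$
By Proposition 1, all iterates lie in the compact set $\mathcal L$.

**Part (b).** Let $\Lambda=\max\{\operatorname{gap}(W_0),cLD^2\}$ and $z=pt+2$. The claimed bound $2\Lambda/z$ holds at $t=0$. If it holds at $t$, then (8) with $\mu=0$ and $\theta=2/z$ bounds the next expected gap by
$$\Big(1-\frac{2p}z\Big)\frac{2\Lambda}z+\frac{2p\Lambda}{z^2}=\frac{2\Lambda(z-p)}{z^2}\le\frac{2\Lambda}{z+p}.$$

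**Part (c).** In (8), take $\mu=0$ and $\theta=\alpha/(2cL)$, and use $d^2\le2\operatorname{gap}(W)/\alpha$.

**Part (d).** In (8), take $\theta=\mu/(cL)$. ∎

### A.3 Proof of Theorem 3

Choose $b>(\kappa+1)\sqrt n$ and define
$$W^*=\operatorname{diag}(b,2b,\dots,nb),\qquad q(E)=\frac L2\|E\|^2-\frac{L-\mu}{2n}(\operatorname{tr}E)^2,$$
$$f(W)=q(W-W^*)-\lambda\operatorname{tr}W,\qquad W_0=W^*+I .$$
The Hessian of $f$ has eigenvalues $\mu$ and $L$. Since $\|W\|_*\ge\operatorname{tr}W$, with equality for positive semidefinite $W$, we have $\min F=F(W^*)=0$. Also $F(W_0)=\mu n/2$.

**The iterates stay diagonal.** Suppose that $W_t=W^*+E$, with $E$ diagonal and $q(E)\le\mu n/2$. Then $\|E\|\le\sqrt n$, so the diagonal entries of $W_t$ are positive and distinct. Its singular components are therefore its individual diagonal entries, and we index them by position.

Let $E'$ minimize $q$ among diagonal matrices that agree with $E$ outside $S$. Then $q(E')\le\mu n/2$, and so $\|E'\|\le\sqrt n$. The matrix $\Gamma=\nabla q(E')$ is diagonal, vanishes on $S$, and has $\|\Gamma\|\le L\sqrt n$.

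Let $Z^\circ=W^*+E'-W_{\rm fixed}$, which is diagonal, nonnegative and supported on $S$. For every $Z$, strong convexity and $\|Z\|_*\ge\operatorname{tr}Z$ give
$$f(W_{\rm fixed}+Z)+\lambda\|Z\|_*\ge q(E')-\lambda\operatorname{tr}W_{\rm fixed}+\langle\Gamma,Z-Z^\circ\rangle+\tfrac\mu2\|Z-Z^\circ\|^2,$$
with equality at $Z^\circ$. Up to a constant, the right side equals $\frac\mu2\|Z-(Z^\circ-\Gamma/\mu)\|^2$.

The diagonal matrix $Z^\circ-\Gamma/\mu$ has entries at least $b-\sqrt n>\kappa\sqrt n$ on $S$. Its other entries have modulus at most $\kappa\sqrt n$. By the Eckart–Young theorem, its unique best approximation of rank at most $R$ is $Z^\circ$. In view of (1), an exact round returns $AB=Z^\circ$. Thus $W_{t+1}=W^*+E'$, and the induction continues.

**The trace decays slowly.** Optimality of $E'$ gives $E'_{ii}=(1-1/\kappa)\operatorname{tr}E'/n$ for $i\in S$. Hence
$$\operatorname{tr}E'=\frac{\sum_{i\notin S}E_{ii}}{1-p+p/\kappa},\qquad\mathbb E\big[\operatorname{tr}E'\mid E\big]=\rho\operatorname{tr}E,\qquad\rho=\Big(1+\frac R{(n-R)\kappa}\Big)^{-1}.$$
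It follows that $\mathbb E\operatorname{tr}(W_t-W^*)=\rho^tn$. Since $q(E)\ge\frac\mu{2n}(\operatorname{tr}E)^2$, Jensen's inequality yields $\mathbb EF(W_t)\ge\rho^{2t}\mu n/2$. The bound $1+x\le e^x$ finishes the proof. ∎

### A.4 Proof of Theorem 4

**The direction of a short round.** Let $G=\nabla f(W)$ and define the linear map
$$\mathcal P_S(H)=HV_SV_S^\top+U_S\Sigma_S^2U_S^\top H .$$
At the initial factors, $\nabla_Ah_S=GB^\top+\lambda A$ and $\nabla_Bh_S=A^\top G+\lambda B$. Therefore
$$(\nabla_Ah_S)B+A(\nabla_Bh_S)=\mathcal P_S(G)+2\lambda C_S . \tag{9}$$
The map $\mathcal P_S$ sends $u_iv_i^\top$ to $(1+\sigma_i^2)u_iv_i^\top$ if $i\in S$, and to zero otherwise. Since
$$\nabla\Phi(W)=G+2\lambda\sum_i\frac{\sigma_i}{1+\sigma_i^2}u_iv_i^\top,$$
the right side of (9) equals $\mathcal P_S(\nabla\Phi(W))$.

**A uniform remainder.** The set $\mathcal K=\{W:\Phi(W)\le\Phi(W_0)+1\}$ is compact. For $W\in\mathcal K$, the matrix $W_{\rm fixed}$ and the initial pair $\xi_0=(A,B)$ are uniformly bounded. So one constant $b$ bounds both $\|\nabla h_S\|$ and the Lipschitz constant of $\nabla h_S$ on the unit ball around $\xi_0$.

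If $\tau=K\eta\le1/b$, induction shows that all inner iterates stay within $b\tau$ of $\xi_0$. Consequently
$$\|\xi_K-\xi_0+\tau\nabla h_S(\xi_0)\|\le b^2\tau^2 .$$
Multiplying the factors gives
$$W_{t+1}=W_t-\tau_t\mathcal P_S(\nabla\Phi(W_t))+O(\tau_t^2), \tag{10}$$
uniformly over $W_t\in\mathcal K$, the SVD, $S$ and $K_t$.

The gradient of $\Phi$ is locally Lipschitz, and $\langle H,\mathcal P_S(H)\rangle\ge\|HV_S\|^2$. Thus, for a constant $b'>0$,
$$\Phi(W_{t+1})\le\Phi(W_t)-\tau_t\|\nabla\Phi(W_t)V_S\|^2+b'\tau_t^2 . \tag{11}$$
Set $\delta=\min\{b^{-2},1/b'\}$. By induction, (11) keeps every sample path in $\mathcal K$.

Because $N\le M$, the matrix $V$ is square, so $\mathbb E[V_SV_S^\top\mid\text{past}]=pI$. Taking expectations in (11) and summing proves the stated bound.

**Almost sure convergence.** Let $g_t=\|\nabla\Phi(W_t)\|$. Almost surely $\sum\tau_tg_t^2<\infty$, and (10) gives $|g_{t+1}-g_t|=O(\tau_t)$. Hence
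$$|g_{t+1}^3-g_t^3|=O(\tau_tg_t^2+\tau_t^3)$$
is summable, so $g_t$ converges. If $\sum\tau_t=\infty$, its limit must be zero. ∎

### A.5 Proof of Corollary 1

Write $\Pi^\perp=I-\Pi$. By duality, there are matrices $Y_1=Y_1\Pi$ and $Y_2=Y_2\Pi^\perp$ of operator norm at most one such that
$$\langle Y_1,W\rangle=\|W\Pi\|_*,\qquad\langle Y_2,W\rangle=\|W\Pi^\perp\|_* .$$
Since $Y_1Y_2^\top=0$, the matrix $a_1Y_1+a_2Y_2$ has operator norm at most one whenever $a_1^2+a_2^2=1$. Pairing it with $W$ and optimizing over $a_1,a_2$ gives
$$\|W\|_*^2\ge\|W\Pi\|_*^2+\|W\Pi^\perp\|_*^2 .$$
On $\mathcal L$ we have $\|W\Pi\|_*\le\|W\|_*\le F(W_0)/\lambda$. Therefore
$$F(W)-F(W\Pi)=\lambda\big(\|W\|_*-\|W\Pi\|_*\big)\ge\frac{\lambda^2}{2F(W_0)}\|W\Pi^\perp\|^2 .$$

On the subspace $\{W:W=W\Pi\}$, the function $F$ is $\mu_X$-strongly convex. Its minimizer $W^*$ on that subspace satisfies
$$F(W\Pi)-F(W^*)\ge\tfrac{\mu_X}2\|W\Pi-W^*\|^2 .$$
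Adding the last two inequalities gives $F(W)-F(W^*)\ge\frac\alpha2\|W-W^*\|^2$ on $\mathcal L$. As $\mathcal L$ contains every global minimizer, all the claims follow. ∎

### A.6 Proof of Theorem 5

Here gaps refer to $\tilde F$. Put $p_t=R/k_t$ and $s_t=\sum_{j<t}p_j$.

Every point on the segment from $\Delta_t$ to the minimizer has rank at most $k_t$. So (7), with the target used for Theorem 2(d), gives
$$\mathbb E\big[\operatorname{gap}(\Delta_{t+1})\mid\text{past}\big]\le\Big(1-\frac{p_t}{c\kappa}\Big)\operatorname{gap}(\Delta_t).$$
Since $p_t$ is determined by the past, $e^{s_t/(c\kappa)}\operatorname{gap}(\Delta_t)$ is a supermartingale. The stopping time $T$ is bounded because $p_t\ge R/n$, and it satisfies $s\le s_T\le s+1$. Optional stopping gives $\mathbb E\operatorname{gap}(\Delta_T)\le\varepsilon\operatorname{gap}(\Delta_0)$.

Let $\nu_t$ be the number of zero components sampled in round $t$. That round raises the rank by at most $\nu_t$. At most $r$ of the $k_t$ components are zero, so $\mathbb E[\nu_t\mid\text{past}]\le rp_t$.

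The sum $\nu=\sum_{t<T}\nu_t$ therefore bounds every rank up to time $T$, and
$$\mathbb E\nu\le r\,\mathbb Es_T\le r(s+1).$$
Finally,
$$T=\sum_{t<T}\frac{p_tk_t}R\le\frac{(s+1)(r+\nu)}R .$$
Taking expectations completes the proof. ∎
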